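# Generalization of k-means under local Lipschitz continuity: the exact minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much distortion is lost when a $k$-point quantizer for a distribution on the unit ball of $\mathbb R^d$ is learned from $m$ samples? Bartlett, Linder and Lugosi showed in 1998 that the minimax loss has order $m^{-1/2}$, and left its dependence on $k$ and $d$ open. We show that, up to absolute constants, it equals
$$k^{-2/d}\sqrt{k\min\{d,\log k\}/m}$$
whenever $k\ge3$ and $m\ge k\min\{d,\log k\}$. Our upper bound gives the correct power of $k$ in every dimension. Our lower bound uses algebraic-geometry codes. It shows that the dimension-free rate $\sqrt{k/m}$ is unattainable, and that the known upper bound $\sqrt{k\log k/m}$ is optimal.

## 1 Introduction

In *$k$-means*, also called empirical quantizer design, one looks for a codebook $h$ of at most $k$ centers that solves
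$$F_k(P)=\min_{|h|\le k}F(P,h),\qquad F(P,h)=\mathbb E_{x\sim P}\min_{z\in h}\|x-z\|^2. \tag{1}$$
Here $P$ is an unknown distribution on the unit ball of $\mathbb R^d$. A learning algorithm $\mathcal A$ sees an i.i.d. sample $S$ of size $m$ and returns a codebook. The best possible guarantee is the *minimax excess distortion*
$$\mathcal R(m,k,d)=\inf_{\mathcal A}\sup_P\ \big[\mathbb E\,F(P,\mathcal A(S))-F_k(P)\big].$$

Bartlett, Linder and Lugosi (1998) proved that, for large $m$,
$$c\sqrt{k^{1-4/d}/m}\ \le\ \mathcal R(m,k,d)\ \le\ C\sqrt{d\,k^{1-2/d}\log m/m}. \tag{2}$$
They conjectured that the true order is $d^{a}\sqrt{k^{1-b/d}/m}$ for some $b\in[2,4]$ and, in our normalization, some $a\in[0,1/2]$. Two questions have remained. In a fixed dimension, *what is the correct power of $k$?* In high dimension, *can any algorithm reach the rate $\sqrt{k/m}$ suggested by the lower bound?*

Our upper bound has a parallel in an idea that Than and Vu (2021) applied to GANs and deep networks. They bound generalization using a cover of the input space and the Lipschitz constant of the loss with respect to the *input*. They then look for a mechanism, such as spectral normalization, that makes this constant small. In $k$-means the mechanism is optimality itself, and it acts locally.

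Our results are the following.

▷ We prove the upper bound $C\sqrt{d\,k^{1-4/d}/m}$, which shows that $b=4$. Empirical risk minimization (ERM) attains it when $d\ge2$. When $d=1$, ERM can be suboptimal, and a simple modification attains it.

▷ We improve the lower bound in (2) by the factor $\sqrt{\min\{d,\log k\}}$. This answers the second question negatively.

▷ These two bounds match when $d\le\log k$. When $d>\log k$, our lower bound matches the upper bound of Cohen-Addad, Lattanzi and Schwiegelshohn (2025). Thus $\mathcal R$ is determined jointly in all three parameters.

*Organization:* Section 2 discusses earlier results. Section 3 contains the upper bound, and Section 4 contains the lower bound and the minimax rate. Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Related work

The account below covers the work on this problem known to us, the latest of which dates from 2025.

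*Rates for $k$-means:* Linder (2002) surveys the classical theory, including the bound $C\sqrt{kd/m}$. Antos (2005) improved the constants in the lower bound of (2). Dimension-free bounds began with $Ck/\sqrt m$ (Biau et al., 2008). They were improved to $\sqrt{k/m}$ times logarithmic factors by Fefferman et al. (2016) and Appert and Catoni (2021). We use two published results, in which all constants are absolute.

- **(F1)** (Bartlett et al., 1998, Theorem 1.) If $k\ge3$ and $m\ge Ck$, then $\mathcal R(m,k,d)\ge c\sqrt{k^{1-4/d}/m}$.
- **(F2)** (Cohen-Addad et al., 2025.) For $k\ge2$ and every $d$, $\mathcal R(m,k,d)\le C\sqrt{k\log k/m}$.

*Lipschitz continuity and generalization:* The bounds of Than and Vu (2021) build on algorithmic robustness (Xu and Mannor, 2012). They use one Lipschitz constant and one cell size. We use chaining over codebooks, at a scale that varies over the input space. Lemma 2 below is a distribution-free form of the micro–macro inequalities of Graf, Luschgy and Pagès (2008).

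*Codes and set systems:* A $k$-fold union of concepts can increase VC dimension by a factor $k\log k$ (Eisenstat and Angluin, 2007). This does not give a lower bound for $k$-means, where the sets must also be optimal clusters. Our construction begins with a pigeonhole argument from coding theory (Ashikhmin et al., 2001; Justesen and Høholdt, 2001), related to locally dense codes (Dumer et al., 2003). We also use the nibble of Rödl (1985), dual prices as in Jain and Vazirani (2001), and Assouad's method.

## 3 Local Lipschitz continuity and Generalization

*Notations:* Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, and let $B(x,t)$ be the open ball with center $x$ and radius $t$. Let $\mathcal H_k$ be the family of nonempty subsets of $\mathcal X$ with at most $k$ points. Projecting centers onto $\mathcal X$ never increases the loss, so this restriction is harmless.

We write $r_h(x)=\min_{z\in h}\|x-z\|$, $Pf=\int f\,dP$ and $\lambda=k^{-1/d}$. The empirical distribution is $\widehat P$, and ERM returns a minimizer $\hat h$ of $F(\widehat P,\cdot)$ over $\mathcal H_k$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

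The loss $r_h^2$ has local Lipschitz constant $2r_h(x)$ at $x$. Clipping $r_h$ therefore limits this constant. The first theorem bounds the contribution of a region in which the constant has order $t$. All results of this section are proved in Appendix A.

**Theorem 1 (Local Lipschitz continuity ⇒ Generalization).** *Let $A\subseteq\mathcal X$ be a Borel set covered by $N$ balls of radius $t$, and let $\phi:A\to[0,6t]$ be Borel. Then*
$$\mathbb E\sup_{h\in\mathcal H_k}(P-\widehat P)\big[\mathbf 1_A\min(r_h,\phi)^2\big]\le Ct^2\Big(\frac Nk\Big)^{1/(2d)}\sqrt{\frac{P(A)\,kd}{m}} .$$

If $r_h$ were of order $\lambda$ everywhere, we could take $A=\mathcal X$, $t\asymp\lambda$ and $N\le k$, and the desired rate would follow. However, an optimal codebook may stay far from regions of small mass.

### 3.1 Optimal codebooks have small Lipschitz constants

The next lemma shows that a large Lipschitz constant can occur only where the mass is small.

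**Lemma 2.** *For every distribution $Q$ on $\mathcal X$ and every $k\ge1$, we have $F_k(Q)-F_{k+1}(Q)\le64\lambda^2/k$. If $h\in\mathcal H_k$ is optimal for $Q$, $x\in\mathcal X$ and $t=r_h(x)/3$, then*
$$t^2\,Q(B(x,t))\le22\lambda^2/k.$$

### 3.2 Consistency of $k$-means

We partition $\mathcal X$ according to the largest Lipschitz constant that Lemma 2 permits, and apply Theorem 1 to each part.

**Theorem 3 (Upper bound).** *Let $m\ge k\ge1$ and $d\ge2$. For every $P$ on $\mathcal X$, ERM satisfies*
$$\mathbb E\,F(P,\hat h)-F_k(P)\le Ck^{-2/d}\sqrt{kd/m}.$$
*For $d=1$, the same bound holds for the following algorithm. Put $j=\lfloor\frac12\sqrt{k^3/m}\rfloor$, run ERM with $k-j$ centers, and add the midpoints of $j$ equal subintervals of $[-1,1]$.*

*Comparison with earlier bounds:* Theorem 3 improves the upper bound in (2) by the factor $k^{1/d}\sqrt{\log m}$. For scalar quantizers, the dependence on $k$ improves from $k^{-1/2}$ to $k^{-3/2}$.

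*ERM in dimension one:* The modification is needed. Let $P$ put mass $1/m$ at $1$ and spread the rest uniformly on $[-1,0]$. With probability at least $1/4$ the sample misses the atom, and ERM puts all centers in $[-1,0]$. By Lemma 2 its excess distortion is then at least $1/m-Ck^{-3}$. This is of larger order than $\sqrt{k^{-3}/m}$ when $k\le m\ll k^3$.

## 4 The minimax rate of $k$-means

The proof of (F1) hides a constant number of bits per center. To match Theorem 3 we must hide about $d$ bits per center. The difficulty is that all the competing codebooks have to be optimal for a single distribution.

### 4.1 Point sets with many optimal clusters

For a finite set $A$, write $\operatorname{cost}(A)=\min_z\sum_{x\in A}\|x-z\|^2$. The next two results are proved in Appendix B.

**Theorem 4 (Many optimal clusters).** *There are absolute constants $\tau\in(0,1)$ and $\gamma\in[2^{-12},1/4]$ with the following property. For every $s\in\{2^{32},2^{64},2^{96},\dots\}$ there is a set $X$ of at most $\exp(2^{21}s)$ unit vectors in dimension at most $Cs$, with mutual squared distances at least $1/2$. It carries a family of $s$-element subsets, called blocks, such that:*

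1. *Two distinct blocks share at most one point, and the family is a disjoint union of $M\ge e^{10s}$ partitions of $X$.*
2. *Every nonempty $A\subseteq X$ satisfies $\operatorname{cost}(A)\ge\tau^2|A|-\gamma s$.*
3. *Every point of a block has squared distance $\tau^2-\gamma$ from the centroid of that block. In particular, blocks attain equality in part 2.*

There are enough blocks to follow a random sign pattern on a constant fraction of $X$.

**Lemma 5.** *Give the points of $X$ independent uniform signs, and call a block positive if all its points are positive. The largest number of pairwise disjoint positive blocks has expectation at least $\kappa|X|/s$, where $\kappa=2^{-11}$.*

### 4.2 From many optima to the minimax rate

Write $d_k=\min\{d,\log k\}$. Appendix C derives the following bound from Theorem 4 and Lemma 5.

**Theorem 6 (Lower bound).** *If $d\ge1$, $k\ge3$ and $m\ge kd_k$, then $\mathcal R(m,k,d)\ge c\,k^{-2/d}\sqrt{kd_k/m}$.*

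We can now state the main result.

**Theorem 7 (Minimax rate).** *For all $d\ge1$ and $m\ge k\ge3$,*
$$c\,k^{-2/d}\min\Big\{1,\sqrt{\frac{kd_k}{m}}\Big\}\ \le\ \mathcal R(m,k,d)\ \le\ C\,k^{-2/d}\min\Big\{1,\sqrt{\frac{kd_k}{m}}\Big\}.$$

*Proof:* The quantity $\mathcal R$ is nonincreasing in $m$, since an algorithm may discard samples. Hence Theorem 6 gives the lower bound. A fixed $4\lambda$-net of $\mathcal X$ with at most $k$ points gives $\mathcal R\le16\lambda^2$. The other upper bound is Theorem 3 when $d\le\log k$. When $d>\log k$ it is (F2), because then $k^{-2/d}\ge e^{-2}$. $\square$

### 4.3 What this says about the conjecture

▷ The conjectured formula $d^a\sqrt{k^{1-b/d}/m}$ is correct for $d\le\log k$, with $a=1/2$ and $b=4$. In (2), the lower bound had the right power of $k$ and the upper bound had the right power of $d$.

▷ No pair $(a,b)$ works for all $d$ and $k$. Letting $d\to\infty$ with $k$ fixed forces $a=0$, whereas $d=\lceil\log k\rceil$ forces $a=1/2$.

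▷ In every dimension $d\ge\log k$, the sample size needed for a small excess distortion $\varepsilon$ has order $k\log k/\varepsilon^2$.

## 5 Conclusion

Optimal codebooks control the local Lipschitz constant of their own loss. This gives the correct power of $k$, and a construction from coding theory shows that the remaining factor $\sqrt{\min\{d,\log k\}}$ is necessary. The absolute constants in that construction are very poor, and we do not know an elementary replacement for it. We have not considered the computational cost of ERM.

## A Local Lipschitz continuity ⇒ Generalization

**Proof of Theorem 1:** Let $U$ be the union of the $N$ covering balls, each enlarged to radius $7t$. Centers outside $U$ do not affect $\min(r_h,\phi)$ on $A$. For $0<\eta\le3t$, the set $U$ has an $\eta$-net of size $n\le N(17t/\eta)^d$.

Discard the centers outside $U$ and move the others to the net, with the convention $r_\emptyset=\infty$. On $A$ this changes $\min(r_h,\phi)$ by at most $\eta$, and its square by at most $12t\eta$.

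The logarithm of the number of resulting codebooks is at most $n$ if $n\le k$, and at most $k(1+\log(n/k))$ if $n>k$. In both cases it is at most $kd(n/k)^{1/d}$, using $1+\log y\le y$ in the second case. So the sup-norm covering numbers of the clipped losses satisfy
$$\log\mathcal N(12t\eta)\le17\,kd\,(N/k)^{1/d}\,t/\eta .$$

These functions take values in $[0,36t^2]$ and vanish outside $A$. Let $m_A$ be the number of sample points in $A$. Symmetrization and Dudley's entropy bound show that the expected supremum is at most
$$\frac{C\,\mathbb E\sqrt{m_A}}{m}\int_0^{36t^2}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon .$$
The integral is at most $Ct^2\sqrt{kd}\,(N/k)^{1/(2d)}$, and $\mathbb E\sqrt{m_A}\le\sqrt{mP(A)}$. $\square$

**Proof of Lemma 2:** Take an optimal partition for $Q$ into $k+1$ cells, with masses $p_i$ and centroids $z_i$. If some $p_i=0$, then $F_k(Q)=F_{k+1}(Q)$.

Otherwise, note that more than $k/2+1$ cells have mass at most $2/k$. Let $\delta\le2$ be the smallest distance between the centroids of two such cells $i,j$. Comparing volumes gives $k/2\le(4/\delta)^d$, so $\delta\le8\lambda$. Merging these two cells increases the distortion by
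$$\frac{p_ip_j}{p_i+p_j}\,\delta^2\le64\lambda^2/k .$$

For the second claim, add $x$ to $h$. On $B(x,t)$ the loss drops from at least $4t^2$ to at most $t^2$. Hence $3t^2Q(B(x,t))\le F_k(Q)-F_{k+1}(Q)$. $\square$

We need a standard Whitney-type covering.

**Lemma 8.** *Let $\psi:\mathcal X\to[0,2]$ be 1-Lipschitz. For $t\in\{1,\frac12,\frac14,\dots\}$ put $A_t=\{t<\psi\le2t\}$. Each $A_t$ is covered by $N_t$ balls $B(x,t)$ with $x\in A_t$, where $\sum_tN_tt^d\le9^d$.*

*Proof:* Take a maximal $t$-separated subset of $A_t$. The balls of radius $t$ around its points cover $A_t$. The balls of radius $t/2$ are disjoint and lie in $B(0,3/2)$.

Extend $\psi$ to a 1-Lipschitz function on $\mathbb R^d$. On the smaller balls we have $t/2<\psi<5t/2$, so each point lies in such balls for at most three values of $t$. Therefore $\sum_tN_t(t/2)^d\le3(3/2)^d$. $\square$

**Proof of Theorem 3:** For $u\in\{1,2,4,\dots\}$ define
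$$\psi(x)=\sup\{t\in[0,2]:t^2P(B(x,t))\le88\lambda^2/k\},$$
$$\rho_u(x)=\sup\{t\in[0,2]:P(B(x,t))\le u/m\}.$$
These functions are 1-Lipschitz, because $B(y,t-\|x-y\|)\subseteq B(x,t)$. Let $t_0$ be the integer power of 2 in $[18\lambda,36\lambda)$, and put $\phi=3\max(\psi,t_0)$.

*Step 1: the clipped loss.* We show that
$$\mathbb E\,P\min(r_{\hat h},\phi)^2\le F_k(P)+C\lambda^2\sqrt{kd/m}. \tag{3}$$
Since $\mathbb E\,\widehat Pr_{\hat h}^2\le F_k(P)$, it suffices to bound the uniform deviation of the clipped loss. Partition $\mathcal X$ into $\{\psi\le t_0\}$ and the sets $A_t$ of Lemma 8 with $t\ge t_0$.

The first set is covered by at most $k$ balls of radius $t_0$. By Theorem 1 it contributes at most $C\lambda^2\sqrt{kd/m}$.

On $A_t$ we have $\phi\le6t$. The definition of $\psi$ gives $P(A_t)\le88N_t\lambda^2/(kt^2)$. By Theorem 1, these sets together contribute at most
$$C\lambda\sqrt{kd/m}\ \sum_{t\ge t_0}t\,(N_t/k)^{(d+1)/(2d)} .$$
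If $d=1$, the sum is at most $9\lambda$ by Lemma 8. If $d\ge2$, then $N_t/k\le(9\lambda/t)^d$, so the sum is at most $\sum_{t\ge t_0}t(9\lambda/t)^{3/2}\le C\lambda$. This proves (3).

*Step 2: the part removed by clipping.* We show that
$$\mathbb E\,P\big[r_{\hat h}^d\,\mathbf 1\{r_{\hat h}>\phi\}\big]\le C\,54^d/m. \tag{4}$$
Fix $x$. Let $E_u$ be the event that some open ball $B$ centered at $x$ has $P(B)>u/m$ and $\widehat P(B)<P(B)/4$.

Generate the distances from $x$ to the sample by the quantile transform from uniform variables $U_1,\dots,U_m$. If a ball as above has $2^iu/m<P(B)\le2^{i+1}u/m$, then fewer than $2^iu/2$ of these variables lie in $[0,2^iu/m]$. The Chernoff bound gives
$$\Pr(E_u)\le\sum_{i\ge0}e^{-2^iu/8}\le Ce^{-u/8}.$$

Suppose that $r_{\hat h}(x)>\phi(x)$, and put $t=r_{\hat h}(x)/3\le2/3$. Then $t>\psi(x)$. Lemma 2, applied to $\widehat P$, gives $\widehat P(B(x,t))<P(B(x,t))/4$. Thus $t>\rho_u(x)$ implies $E_u$. Since $\rho_u=2$ for $u\ge m$, we obtain
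$$t^d\le\rho_1(x)^d+\sum_u\rho_{2u}(x)^d\,\mathbf 1_{E_u}.$$
Lemma 8, applied to $\rho_u$, gives $P\rho_u^d\le18^du/m$. Taking expectations and integrating over $x$ proves (4).

*Step 3: conclusion.* Let $d\ge2$. Since $\phi\ge54\lambda$, we have $r^2\le(54\lambda)^{2-d}r^d$ whenever $r>\phi$. By (4), clipping removes at most $C\lambda^2k/m\le C\lambda^2\sqrt{k/m}$ from the expected loss. Together with (3), this proves the claim.

Let $d=1$. Then $j\le k/2$, and we apply (3) and (4) with $k-j$ centers. The final codebook is within distance $2/(j+1)$ of every point, also when $j=0$. Its loss is therefore at most
$$\min(r_{\hat h},\phi)^2+\frac2{j+1}\,r_{\hat h}\mathbf 1\{r_{\hat h}>\phi\}.$$
Lemma 2 gives $F_{k-j}(P)-F_k(P)\le Cjk^{-3}$. So the expected excess distortion is at most
$$C\Big(\sqrt{k^{-3}/m}+jk^{-3}+\frac1{(j+1)m}\Big)\le C\sqrt{k^{-3}/m}.\qquad\square$$

## B Point sets with many optimal clusters

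We use the following theorem of Garcia and Stichtenoth (1996). *For every prime power $\ell$ and every $i\ge1$, there is a function field with full constant field $\mathbb F_{\ell^2}$, genus at most $\ell^i$, and at least $(\ell-1)\ell^i$ rational places.*

We also use these standard facts about a function field of genus $g$ over $\mathbb F_q$ (Stichtenoth, 2009).

- The Riemann–Roch space of a divisor $G$ with $\deg G\ge0$ satisfies $\deg G+1-g\le\dim\mathcal L(G)\le\deg G+1$.
- Subtracting a rational place from $G$ lowers $\dim\mathcal L(G)$ by at most one.
- There are at most $(1+\sqrt q)^{2g}$ divisor classes of each degree.
- Every class contains a divisor whose support avoids any given finite set of places.

**Proof of Theorem 4:** Put
$$q=2^{32},\qquad T=2^{15}s,\qquad\alpha=\frac{2s}{T}=2^{-14},\qquad\tau^2=\frac12+4\alpha,\qquad\gamma=4\alpha+\frac1{2q}.$$
Taking $\ell=2^{16}$ gives a function field $\mathbb K/\mathbb F_q$ of genus at most $s$ with distinct rational places $\mathfrak p_0,\mathfrak p_1,\dots,\mathfrak p_T$. Below, a *zero* always means a zero among $\mathfrak p_1,\dots,\mathfrak p_T$.

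*Step 1: many functions with the largest possible number of zeros.* There are at least $2^{T/2}$ sets $Z\subset\{1,\dots,T\}$ of size $T/2$. There are at most $2^{34s}$ divisor classes of degree $T/2$. Hence at least $2^{T/2-34s}$ of the divisors $\sum_{i\in Z}\mathfrak p_i$ are equivalent to a single divisor $G$. Choose $G$ with support avoiding $\mathfrak p_0,\dots,\mathfrak p_T$, and put
$$L_j=\mathcal L(G+2js\,\mathfrak p_0)\qquad(j\in\mathbb Z).$$
Counting degrees shows that
$$\text{a nonzero }f\in L_j\text{ has at most }(\tfrac12+j\alpha)T\text{ zeros.} \tag{5}$$

Each of the sets $Z$ just found is the zero set of a function in $L_0$. Moreover $|L_0/L_{-107}|\le q^{214s}$. So a single coset of $L_{-107}$ contains a set $\mathcal W$ of
$$M\ge2^{(16384-34-6848)s}\ge e^{10s}$$
functions, each with exactly $T/2$ zeros. Fix $w_0\in\mathcal W$.

*Step 2: points and blocks.* The space $\mathcal L(2s\,\mathfrak p_0)$ has dimension greater than $s$. Choose an $\mathbb F_q$-subspace $V$ of it that has exactly $s$ elements and contains $1$. Then $V\cdot L_j\subseteq L_{j+1}$. Define
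$$X=\{(u,f_1,f_2):\ u\in V,\ f_1-uw_0\in L_{-105},\ f_2-u^2w_0\in L_{-105}\}.$$
We have $|X|\le sq^T\le\exp(2^{21}s)$.

To a triple $(u,f_1,f_2)$ associate the unit vector in $\mathbb R^{q^2T}$ whose $i$th group of $q^2$ coordinates is $T^{-1/2}$ times the basis vector indexed by $(f_1(\mathfrak p_i),f_2(\mathfrak p_i))$. Then $\langle x,x'\rangle$ is the fraction of the $T$ places at which both $f_1-f_1'$ and $f_2-f_2'$ vanish.

For $w,g_1,g_2\in\mathbb K$, define the *curve*
$$\Lambda(w,g_1,g_2)=\{(u,\ uw+g_1,\ u^2w+g_2):u\in V\}.$$
The blocks are the curves with $w\in\mathcal W$ and $g_1,g_2\in L_{-105}$. They lie in $X$ because $w-w_0\in L_{-107}$. For each fixed $w$ they partition $X$. Two points of a curve determine $w,g_1,g_2$. This proves part 1.

*Step 3: inner products.* For distinct $x=(u,f_1,f_2)$ and $x'=(u',f_1',f_2')$ in $X$, put
$$\Delta=(f_2-f_2')-(u+u')(f_1-f_1').$$
The multiples of $w_0$ cancel, so $\Delta\in L_{-104}$. Call $x,x'$ *adjacent* if $u\ne u'$ and $\Delta=0$. This holds exactly when they lie on a common curve.

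If $u=u'$, then one of $f_1-f_1'$ and $f_2-f_2'$ is a nonzero element of $L_{-105}$. If $u\ne u'$, then
$$f_1-f_1'\in(u-u')w_0+L_{-105}\subseteq L_1.$$
In this case $f_1-f_1'\neq0$: the nonzero function $(u-u')w_0$ has at least $T/2$ zeros, so it does not belong to $L_{-105}$. Applying (5) to these differences and to $\Delta$, we obtain
$$\langle x,x'\rangle\le\tfrac12+\alpha\ \text{ in all cases},\qquad\langle x,x'\rangle\le\tfrac12-104\alpha\ \text{ if }x,x'\text{ are not adjacent.} \tag{6}$$
In particular, distinct triples give vectors at squared distance at least $1/2$.

We also note that
$$\text{a point outside a curve is adjacent to at most one point of that curve.} \tag{7}$$
Indeed, write the point as $(u,\ uw+g_1+\epsilon_1,\ u^2w+g_2+\epsilon_2)$ with $(\epsilon_1,\epsilon_2)\ne(0,0)$. Against the curve point with parameter $u'$ we get $\Delta=\epsilon_2-(u+u')\epsilon_1$, which vanishes for at most one $u'$.

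*Step 4: the geometry of a block.* For a set $Z$ of size $T/2$, put
$$K_Z(u,u')=\frac1T\,\#\{i\in\{1,\dots,T\}\setminus Z:u(\mathfrak p_i)=u'(\mathfrak p_i)\}.$$
Evaluation at $\mathfrak p_i$ maps $V$ onto $\mathbb F_q$, because $1\in V$. Hence $\sum_{u'\in V}K_Z(u,u')=s/(2q)$.

On a block whose function $w$ has zero set $Z$, we have $\langle x,x'\rangle=\frac12+K_Z(u,u')$. Its centroid $\bar x$ therefore satisfies $\langle x,\bar x\rangle=\|\bar x\|^2=\frac12+\frac1{2q}$ for each point $x$ of the block. So $\|x-\bar x\|^2=\frac12-\frac1{2q}=\tau^2-\gamma$. This proves part 3.

*Step 5: no set is better than a block.* For nonempty $A\subseteq X$ put
$$\Gamma(A)=\tau^2|A|-\operatorname{cost}(A)=\frac{\alpha}{|A|}\sum_{x,x'\in A}H(x,x'),\qquad H(x,x')=\frac{\langle x,x'\rangle-(1-\tau^2)}{\alpha}.$$
By (6), $H\le5$ on distinct pairs and $H\le-100$ on distinct nonadjacent pairs. On the diagonal, $H\le1/\alpha\le s$.

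Let $A$ maximize $\Gamma$, and let $n=|A|$. A block has $\Gamma=\gamma s\ge4\alpha s$. Hence $4s\le s+5n$, and so $n>s/2$.

Let $\bar x$ be the centroid of $A$. Since $\Gamma(A)>0$, we have $\|\bar x\|^2>1-\tau^2$. Each $x\in A$ satisfies $\|x-\bar x\|^2\le\tau^2$, since otherwise deleting $x$ would increase $\Gamma$. These two inequalities give $\langle x,\bar x\rangle\ge1-\tau^2$, that is,
$$\sum_{x'\in A}H(x,x')\ge0 .$$
So $x$ is nonadjacent to at most $(s+5n)/100\le0.07n$ other points of $A$. Thus every point of $A$ has at least $0.9n$ neighbours in $A$.

Take two adjacent points of $A$, and let $\Lambda=\Lambda(w,g_1,g_2)$ be the curve through them. They have at least $0.8n$ common neighbours in $A$, all of which lie on $\Lambda$ by (7). A point of $A\setminus\Lambda$ would then have at most $0.2n+1$ neighbours in $A$, which is impossible. Hence $A\subseteq\Lambda$.

The parameters $u$ of the points of $A$ fill more than half of $V$, so two of them differ by $1$. Subtracting the corresponding functions $f_1$ shows that $w\in w_0+L_{-105}\subseteq L_0$, and $w\neq0$ by Step 3. By (5), the zeros of $w$ lie in some set $Z$ of size $T/2$. Therefore $\langle x,x'\rangle\le\frac12+K_Z(u,u')$ on $A$, and
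$$\Gamma(A)\le4\alpha n+\frac{s}{2q}\le\gamma s .$$
This proves part 2. $\square$

The next proof uses the inequality of Gavinsky et al. (2015). *Let $I_1,\dots,I_n$ be indicator functions of independent random variables, each of which influences at most $s$ of the indicators. Then $\Pr(\sum I_j\ge\mathbb E\sum I_j+t)\le\exp(-2t^2/(sn))$.*

**Proof of Lemma 5:** The *degree* of a point in a family of blocks is the number of those blocks that contain it. Put
$$\beta=1-1/s,\qquad D_0=2^{2-s}M,\qquad D_{i+1}=(1+1/s)\beta^{s-1}D_i .$$
Since $\beta^{s-1}\ge1/e$, we have $D_i\ge e^{8s}$ for $i\le s$. We construct families $\mathcal B_0\supseteq\mathcal B_1\supseteq\cdots$ such that all degrees in $\mathcal B_i$ are at most $D_i$.

Let $\mathcal B_0$ be the family of positive blocks, replaced by the empty family if some degree exceeds $D_0$. The degree of a positive point is binomial with mean $D_0/2$. The Chernoff bound and a union bound show that replacement has probability at most $4^{-s}$. Thus
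$$\mathbb E|\mathcal B_0|\ge(2^{-s}-4^{-s})\frac{M|X|}{s}\ge\frac{D_0|X|}{8s}.$$

Given $\mathcal B_i$, mark each of its blocks independently with probability $p=1/(sD_i)$. Select every marked block that meets no other marked block. Each block is selected with probability at least $p(1-p)^{sD_i}\ge p/4$.

Next, delete all points of marked blocks. Each point survives this with probability at least $\beta$. Delete further points by independent coin flips, so that each survives with probability exactly $\beta$. Let $\mathcal B_{i+1}$ consist of the blocks of $\mathcal B_i$ whose points all survive. Replace it by the empty family if some degree exceeds $D_{i+1}$.

Blocks share at most one point, so a given block survives with probability $\beta^s(1-p)^{1-s}\ge\beta^s$.

To control degrees, fix a point $v$. For each $\Lambda\in\mathcal B_i$ containing $v$, let $I_\Lambda$ indicate that no point of $\Lambda\setminus\{v\}$ is deleted by its coin or by a marked block other than $\Lambda$. The new degree of $v$ is at most $\sum I_\Lambda$, and
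$$\mathbb E\sum I_\Lambda\le D_i\Big(\frac{\beta}{1-p}\Big)^{s-1}\le\beta^{s-1}D_i+2\le D_{i+1}-\frac{D_i}{4s}.$$
Each mark or coin influences at most $s$ of these indicators. Hence replacement has probability at most $|X|\exp(-D_i/(8s^3))\le4^{-s}$.

It follows that $\mathbb E|\mathcal B_{i+1}|\ge\beta^{s+1}\mathbb E|\mathcal B_i|$. So, for $i\le s$,
$$\frac{\mathbb E|\mathcal B_i|}{D_i}\ge\beta^{3i}\frac{|X|}{8s}\ge\frac{|X|}{512s}.$$
The blocks selected in rounds $0,\dots,s-1$ are positive and pairwise disjoint. Their expected number is at least $s\cdot\frac1{4s}\cdot\frac{|X|}{512s}=\kappa|X|/s$. $\square$

## C Proof of the lower bound

Theorem 4 says that blocks are the best clusters if a point may be left unclustered at price $\tau^2$. We first realize this price within ordinary $k$-means.

Let $e_0,\dots,e_s$ be orthonormal vectors in $s+1$ new coordinates. Define a measure $\nu$ with two kinds of atoms, each carrying a price $\pi$:

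- *light atoms* $(x,\tau e_i)$, for $x\in X$ and $1\le i\le s$, with mass $1$ and price $\tau^2$;
- *anchors* $(x,\tau s^{-1/2}e_0)$, for $x\in X$, with mass $s$ and price $\gamma$.

The light atoms with a given index $i$ form a *layer*, which is a copy of $X$. An anchor *owns* the light atoms with the same $x$. Put $\mu=\gamma s\le s/4$.

**Lemma 9.** *For every point $z$, we have $\sum_y\nu(y)\big(\pi(y)-\|y-z\|^2\big)_+\le\mu$. The cluster formed by an anchor and $j$ light atoms that it owns has weighted cost exactly $j\tau^2$. Each of these light atoms has squared distance $\tau^2-\tau^2/(s+j)$ from the weighted centroid.*

*Proof:* Consider a nonempty set of $j$ light atoms and $r$ anchors. Its weighted cost is $\Sigma/(rs+j)$, where
$$\Sigma=\sum\nu(y)\nu(y')\|y-y'\|^2$$
and the sum runs over unordered pairs. For the first claim it suffices to prove
$$\Sigma\ge(rs+j)\big(\tau^2j+(r-1)\mu\big). \tag{8}$$

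Let $j_i$ be the number of its light atoms in layer $i$. By Theorem 4, pairs within that layer contribute at least $\tau^2j_i^2-\mu j_i$. Each pair from different layers contributes at least $2\tau^2$. So pairs of light atoms contribute at least $\tau^2j^2-\mu j$ in total. This proves (8) for $r=0$.

A pair of anchors contributes at least $s^2/2\ge2s\mu$. An anchor and a light atom contribute $(s+1)\tau^2$ if the anchor owns the atom, and at least $(s+1)\tau^2+2\mu$ otherwise. For $r\ge2$ we obtain
$$\Sigma\ge\tau^2j(j+rs)+\mu\big[r(r-1)s+(2r-3)j\big],$$
which implies (8).

For $r=1$, let $j'$ count the light atoms that the anchor does not own. In a layer with $j_i\ge2$, at least half of the atoms are of this kind. A layer with $j_i=1$ contributes $0=\tau^2j_i^2-\tau^2j_i$. So pairs of light atoms contribute at least $\tau^2j^2-\tau^2j-2\mu j'$. Pairs containing the anchor contribute at least $(s+1)\tau^2j+2\mu j'$. Their sum gives (8), with equality when $j'=0$.

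Finally, when $j'=0$ the centroid is $\big(x,\ \tau(\sqrt s\,e_0+\sum_ie_i)/(s+j)\big)$, where the sum runs over the $j$ layers involved. This gives the stated distance. $\square$

**Proof of Theorem 6:** If $d_k$ is below a large absolute constant, the claim follows from (F1) and monotonicity in $m$. Otherwise choose $s$ in Theorem 4 with $cd_k\le s\le d_k$, small enough that the measure above fits in $\mathbb R^d$ and $|X|\le\kappa k/12$.

*Step 1: the base measure.* Put
$$J=\Big\lceil\frac{k}{(1+\kappa/2)|X|}\Big\rceil,\qquad n_0=J|X|,\qquad k'=k-n_0,\qquad N=sn_0 .$$
Then $\kappa k/4\le k'\le\kappa n_0/2$ and $sk/2\le N\le sk\le m$.

By a volume comparison, the ball of radius $6J^{1/d}$ contains $J$ points at mutual distances at least $6$. Place a translate of the measure of Lemma 9 at each of them, and now let $\nu$ denote the sum. It has $n_0$ anchors and $N$ light atoms, all in the ball of radius $8k^{1/d}$.

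Atoms of different translates are more than $2$ apart, and all prices are below $1$. So the inequality of Lemma 9 still holds for $\nu$.

For a codebook $h$ with at most $k$ centers, put $\bar f_h=\min(r_h^2,\pi)\in[0,1]$. Summing that inequality over the centers of $h$ gives
$$\sum_y\nu(y)\bar f_h(y)\ \ge\ \tau^2N+n_0\mu-k\mu\ =\ \tau^2N-k'\mu\ =:\ F_0. \tag{9}$$

*Step 2: random perturbations.* Give the light atoms independent uniform signs $\omega_y$. Let $\nu_\omega$ be obtained from $\nu$ by changing their masses to $1+\eta\omega_y$, where
$$\eta=\frac{\gamma\kappa}{128}\sqrt{N/m}\le1 .$$
The total mass of $\nu_\omega$ lies in $[N,3N]$. Let $P_\omega$ be its normalization, and draw $S$ from $P_\omega^{\otimes m}$. We extend the notation $F$ and $F_k$ to unnormalized measures.

If $\omega$ and $\omega'$ differ in one sign, then
$$\|\sqrt{P_\omega}-\sqrt{P_{\omega'}}\|_2\le\frac{2\|\sqrt{\nu_\omega}-\sqrt{\nu_{\omega'}}\|_2}{\sqrt N}\le\frac{4\eta}{\sqrt N}.$$
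The two laws of $S$ therefore have total variation distance at most $4\eta\sqrt{m/N}=\gamma\kappa/32$. For any algorithm $\mathcal A$ and any light atom $y$, it follows that $|\mathbb E[\omega_y\bar f_{\mathcal A(S)}(y)]|\le\gamma\kappa/32$. Together with (9), this gives
$$\mathbb E\,F(\nu_\omega,\mathcal A(S))\ge F_0-\eta N\gamma\kappa/32. \tag{10}$$

*Step 3: a codebook that knows the signs.* There are $Js$ layers, with independent signs. In each layer, the largest number of disjoint positive blocks lies in $[0,|X|/s]$. By Lemma 5 the sum of these numbers has mean at least $\kappa n_0$, and its variance is at most $n_0^2/s$. By Chebyshev's inequality, with probability at least $3/4$ there are $k'$ disjoint positive blocks.

Choose such blocks when they exist. Otherwise choose any $k'$ disjoint blocks, which is possible by part 1 of Theorem 4. Their union $U$ satisfies
$$\mathbb E\sum_{y\in U}\omega_y\ge k's/2\ge\kappa N/8 .$$

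Form $k$ clusters: the $k'$ chosen blocks, and each anchor together with the light atoms outside $U$ that it owns. Put a center at the $\nu$-centroid of each cluster. Let $f(y)$ be the squared distance from $y$ to the center of its cluster.

By Theorem 4 and Lemma 9, $\sum_y\nu(y)f(y)=F_0$. Moreover $f=\tau^2-\gamma$ on $U$, and $|f-\tau^2|\le1/s$ on the other light atoms. Hence
$$F_k(\nu_\omega)\le F_0+\eta\Big(\tau^2\sum_y\omega_y-\gamma\sum_{y\in U}\omega_y+\frac Ns\Big).$$
Since $s\ge2^{32}\ge16/(\gamma\kappa)$, taking expectations gives
$$\mathbb E\,F_k(\nu_\omega)\le F_0-\eta N\gamma\kappa/16. \tag{11}$$

*Step 4: normalization.* By (10) and (11), the expected excess distortion under $\nu_\omega$ is at least $\eta N\gamma\kappa/32$. Excess distortion is nonnegative, and $\nu_\omega$ has mass at most $3N$. So the expected excess under $P_\omega$ is at least $\eta\gamma\kappa/96$, on average over $\omega$ and hence for some $\omega$.

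Shrinking space by the factor $8k^{1/d}$ moves every $P_\omega$ into the unit ball. We conclude that
$$\mathcal R(m,k,d)\ge\frac{\eta\gamma\kappa}{96\cdot64\,k^{2/d}}\ge c\,k^{-2/d}\sqrt{\frac{ks}{m}}\ge c\,k^{-2/d}\sqrt{\frac{kd_k}{m}}.\qquad\square$$
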